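# Closed Forms for the Boolean Solution Problem in Predicate Logic and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propositional equation $F[p]$ can be solved by writing down a formula: if it has any solution, then $F[\top]$ is one. We investigate how far this carries over to unknown predicates in first-order formulas. We give a closed form that solves every first-order problem which has a first-order solution. Its components are $\Sigma^1_2$ formulas of linear size. It also yields a witness for second-order quantifier elimination whenever a first-order witness exists, and on infinite structures it reduces to one Craig interpolation per unknown. Several weaker output languages admit no closed form. For first-order solvable problems, no computable function bounds the size of solutions in fixpoint logic, even with counting, or in monadic second-order logic. For witnesses that are Boolean combinations of $\Sigma^1_1$ formulas, a computable bound exists if $\mathrm{NP}=\mathrm{coNP}$, and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

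## 1 Introduction

In the *Algebra of Logic*, equations were solved by formula. For a propositional $F[p]$ with unknown $p$, the formula $F[\top]$ is a solution if there is any. No search is involved, and solvability need not be known in advance. Wernhard [24] transferred this *solution problem* to predicate logic, where formulas are to be substituted for unknown predicates so that a given formula becomes valid. He showed that much of the classical theory survives. He left open whether there is a general construction of solutions [24, Sect. 7], and asked whether second-order quantifiers in solutions can pay off by making them smaller [24, Sect. 4.2].

First-order solutions can be enumerated with a theorem prover, but their existence is undecidable [9]. The known constructions cover special inputs. They include Ackermann's lemma [2], Craig interpolation for definable unknowns [24, Sect. 7.2], and the method of Eberhard, Hetzl and Weller for quantifier-free formulas [9]. More recent work enriches the output language. Hetzl and Kloibhofer solve Horn problems by least fixpoints [15]. Achammer, Hetzl and Schmidt extract fixpoint witnesses for second-order quantifiers from terminating runs of SCAN [1]. Sofronie-Stokkermans expresses most general solutions with if-then-else terms, over theories with quantifier elimination [23].

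Here we ask for a *closed form*: a construction that terminates on every first-order problem and is correct whenever a first-order solution, or more generally a first-order witness, exists. Whether there is one depends on the language allowed for the output.

1. There is a closed form whose components are $\Sigma^1_2$ formulas with linearly many symbol occurrences (Prop. 5). The vocabulary, the quantifier prefix and the arity of the unknowns are unrestricted.
2. If correctness is required only on infinite structures, then Craig interpolation alone handles every problem that has a first-order witness (Prop. 9).
3. There is no closed form in fixpoint logic, with or without counting, nor in monadic second-order logic. The smallest solutions in these logics have no computable size bound, already for one unary and one binary unknown, respectively (Props. 11 and 12).
4. For witnesses, the alternation of second-order quantifiers can be avoided if $\mathrm{NP}=\mathrm{coNP}$, and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Prop. 13).

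Thus the saving obtained from second-order quantifiers exceeds every computable function, even in comparison with the fixpoint formulas of [1, 15]. In comparison with *first-order* witnesses, such a gap already follows from Friedman's theorem on the size of explicit definitions [11] (see [5, Sect. 6.2] for the version about interpolants). There the unknown has at most one admissible value, so that $\exists p\,(F\land p(\boldsymbol x))$ defines it. In a general solution problem, one of many admissible values must be singled out, with no ordering of the domain at hand.

The closed form does this by moving the search into the formula. It does not decide solvability, and we claim nothing about its output for problems without a first-order witness.

Section 2 fixes notation. The closed form and its relation to interpolation are developed in Sect. 3. Section 4 contains the unconditional lower bounds, and Sect. 5 treats quantifier alternation. Section 6 concludes.

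## 2 Notation and Preliminaries

### 2.1 Notational Conventions

We use first-order logic with equality and functions, extended by quantifiers upon predicates with the standard semantics. The metatheory is ZFC. A formula is $\Sigma^1_1$ if it has the form $\exists\boldsymbol q\,A$, and $\Sigma^1_2$ if it has the form $\exists\boldsymbol q\,\forall\boldsymbol r\,A$, where $A$ is first-order. The *size* $|A|$ of a formula is its number of symbol occurrences.

A *solution problem* (SP) $F[\boldsymbol p]$ consists of a formula $F$, in this paper always first-order, and distinct predicates $\boldsymbol p=p_1\ldots p_n$ occurring in it, the *unknowns*. We write $r_i$ for the arity of $p_i$ and $\boldsymbol x_i$ for $x_1\ldots x_{r_i}$. The individual symbols $x_1,x_2,\ldots$ are reserved and do not occur in $F$.

Let $\boldsymbol G=G_1(\boldsymbol x_1)\ldots G_n(\boldsymbol x_n)$ be formulas without free occurrences of unknowns. Then $F[\boldsymbol G]$ results from replacing each atom $p_i(\boldsymbol t)$ by $G_i(\boldsymbol t)$. Bound symbols are tacitly renamed to avoid capture.

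The vocabulary $\sigma$ of an SP consists of the free symbols of $F$ other than the unknowns, together with one individual symbol $c$. We take $c$ from $F$ if possible, and fresh otherwise. A sequence $\boldsymbol P$ of relations on a $\sigma$-structure $M$ is *admissible* if $(M,\boldsymbol P)\models F$. It is *invariant* if every automorphism of $M$ preserves each of its members.

### 2.2 Solutions, Witnesses and Closed Forms

**Definition 1 (Solution, Witness).** A sequence $\boldsymbol G$ is a *solution* of $F[\boldsymbol p]$ if $F[\boldsymbol G]$ is valid. It is a *witness in* a structure $M$ if $M\models(\exists\boldsymbol p\,F)\to F[\boldsymbol G]$. It is a *witness* if it is a witness in all structures.

Witnesses are the *ELIM-witnesses* of [24], characterized by $\exists\boldsymbol p\,F\equiv F[\boldsymbol G]$. If $\exists\boldsymbol p\,F$ is valid, in particular if there is a solution, then solutions and witnesses coincide.

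**Definition 2 (Closed Form, Computable Bound).** Let $\mathcal L$ be a logic.

(i) A *closed form in* $\mathcal L$ is a total computable function from SPs to sequences of $\mathcal L$-formulas that returns a witness whenever the SP has a first-order witness.

(ii) $\mathcal L$ has *computably bounded witnesses* if there is a computable function $b$ such that every SP $F[\boldsymbol p]$ with a first-order witness has a witness in $\mathcal L$ with components of size at most $b(|F|)$. *Computably bounded solutions* are defined in the same way.

Up to renaming there are only finitely many SPs of each size. Hence a closed form in $\mathcal L$ gives both kinds of computable bound.

As in [24], a witness may contain *foreign* symbols, that is, free symbols outside $\sigma$ other than the reserved ones. The symbol $c$ makes them dispensable.

**Proposition 3 (Removing Foreign Symbols).** *In a witness, replace each atom with a foreign predicate by $\bot$, and each term with a foreign head symbol by $c$. The result is a witness. The same holds for witnesses in all finite structures.*

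*Proof.* Expand a $\sigma$-structure by making the foreign predicates false everywhere and giving the foreign functions and individual symbols the constant value $c$. This does not affect $\exists\boldsymbol p\,F$, and in the expansion the old and new formulas agree. ∎

The replacement introduces no variables or quantifiers and does not increase size. We therefore assume that witnesses are over $\sigma$.

**Proposition 4 (Problems with Small Models).** *Let $F$ be $C\to F'$ or $C\land F'$, where $C$ contains no unknowns and there is a finite bound on the cardinality of its models. If every model of $C\land\exists\boldsymbol p\,F$ has an invariant admissible sequence, then $F[\boldsymbol p]$ has a first-order witness.*

*Proof.* These models fall into finitely many isomorphism classes. For each class choose a representative $M$ and an invariant admissible $\boldsymbol P$. Let $G_i$ be the disjunction, over all chosen $M$ and all $\boldsymbol a\in P_i$, of a first-order formula that describes $(M,\boldsymbol a)$ up to isomorphism. By invariance, $G_i$ defines $P_i$ in $M$. In structures where $C$ fails, the truth value of $F$ is independent of the unknowns. ∎

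## 3 A Closed Form with Second-Order Quantifiers

**Proposition 5 (Linear-Size Closed Form).** *From an SP $F[p_1\ldots p_n]$ one can compute in polynomial time $\Sigma^1_2$ formulas $\boldsymbol G=G_1\ldots G_n$, each of size $O(|F|)$, such that:*

*(i) If the SP has a first-order witness, then $\boldsymbol G$ is a witness.*

*(ii) If the SP has a first-order solution, then $\boldsymbol G$ is a solution.*

For the proof we construct a formula that is satisfied by exactly one admissible sequence. An infinite structure has room for a truth definition, so there we select the first formulas, in a fixed enumeration, that satisfy $F$. A finite structure may be too small to encode these formulas. There we select the least invariant admissible sequence instead.

### 3.1 Selection in Infinite Structures

Let $\alpha_1,\ldots,\alpha_\ell$ list the following atoms:

- $y_1=y_2$;
- $R(y_1\ldots y_k)$ for each predicate $R\in\sigma$;
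- $f(y_1\ldots y_{k-1})=y_k$ for each function or individual symbol $f\in\sigma$.

Let $k_j$ be the number of places of $\alpha_j$. For natural numbers define

$$a\circ b=(a+b)^2+a+1,\qquad [a_1,\ldots,a_k]=a_1\circ(a_2\circ\cdots(a_k\circ 0)).$$

The operation $\circ$ is injective, and its value exceeds both arguments. Hence different lists have different codes, and the members of a list are smaller than its code.

With *every* $e\in\mathbb N$ we associate a formula in the variables $v_0,v_1,\ldots$:

$$\Phi_e=\begin{cases}\lnot\Phi_a&\text{if }e=[0,a],\\ \Phi_a\land\Phi_b&\text{if }e=[1,a,b],\\ \exists v_i\,\Phi_a&\text{if }e=[2,i,a],\\ \alpha_j(v_{i_1}\ldots v_{i_{k_j}})&\text{if }e=[j+2,i_1,\ldots,i_{k_j}]\text{ and }1\le j\le\ell,\\ \bot&\text{otherwise.}\end{cases}$$

Let $\Phi_e^r$ result from $\Phi_e$ by existentially quantifying all free variables except $v_1,\ldots,v_r$ and renaming these to $x_1,\ldots,x_r$. Every first-order formula over $\sigma$ and $x_1,\ldots,x_r$ is equivalent to some $\Phi^r_e$. Call $e$ *good in* $M$ if $e=[e_1,\ldots,e_n]$ and

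$$M\models F[\Phi_{e_1}^{r_1}\ldots\Phi_{e_n}^{r_n}].$$

To express this within $M$ we use fresh auxiliary symbols: predicates $N,<,\mathit{sat},q_1,\ldots,q_n$, functions $+,\times,\circ,\mathit{val},\mathit{upd}$, and individual symbols for the numerals up to $\max(\ell+2,r_1,\ldots,r_n)$. Bounded quantifiers range over $N$. Let $\Theta$ be the conjunction of the following first-order statements.

**(I1)** $N$ contains $0,1$ and is closed under $+,\times$. With these and $<$ it satisfies the finitely many axioms $\mathrm{PA}^-$ for non-negative parts of discretely ordered rings. On $N$, the function $\circ$ satisfies its defining equation. Each numeral after $0$ is its predecessor plus $1$.

**(I2)** For all $s,y$ and all $i,j\in N$, the value $\mathit{val}(\mathit{upd}(s,i,y),j)$ is $y$ if $j=i$, and $\mathit{val}(s,j)$ otherwise.

**(I3)** For all $s$ and all $e\in N$, the atom $\mathit{sat}(e,s)$ is equivalent to

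$$\begin{aligned}&\exists a{<}e\,\big(e=[0,a]\land\lnot\mathit{sat}(a,s)\big)\\ \lor\ &\exists a,b{<}e\,\big(e=[1,a,b]\land\mathit{sat}(a,s)\land\mathit{sat}(b,s)\big)\\ \lor\ &\exists i,a{<}e\,\big(e=[2,i,a]\land\exists y\,\mathit{sat}(a,\mathit{upd}(s,i,y))\big)\\ \lor\ &\textstyle\bigvee_{j=1}^{\ell}\exists i_1,\ldots,i_{k_j}{<}e\,\big(e=[j+2,i_1,\ldots,i_{k_j}]\land\alpha_j(\mathit{val}(s,i_1)\ldots\mathit{val}(s,i_{k_j}))\big).\end{aligned}$$

**(I4)** For $i=1,\ldots,n$, all $a\in N$ and all $y_1,\ldots,y_{r_i}$,

$$q_i(a,y_1\ldots y_{r_i})\ \leftrightarrow\ \exists s\,\Big(\mathit{sat}(a,s)\land\textstyle\bigwedge_{j=1}^{r_i}\mathit{val}(s,j)=y_j\Big).$$

Now define

$$\mathsf{OK}(e)\ =\ \exists e_1,\ldots,e_n{<}e\,\big(e=[e_1,\ldots,e_n]\land F[q_1(e_1,\boldsymbol x_1)\ldots q_n(e_n,\boldsymbol x_n)]\big)$$

and

$$\begin{aligned}\mathsf{INF}[\boldsymbol p]\ =\ \Theta\land\exists e{\in}N\ \exists e_1,\ldots,e_n{<}e\ \Big(&e=[e_1,\ldots,e_n]\land\mathsf{OK}(e)\land\forall d{<}e\,\lnot\mathsf{OK}(d)\\ &\land\textstyle\bigwedge_{i=1}^n\forall\boldsymbol y\,(p_i(\boldsymbol y)\leftrightarrow q_i(e_i,\boldsymbol y))\Big).\end{aligned}$$

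We say that $\mathsf{INF}$ *selects* $\boldsymbol P$ in $M$ if it holds in some expansion of $(M,\boldsymbol P)$ by the auxiliary symbols.

**Proposition 6 (Selection in Infinite Structures).** *In a finite structure $\mathsf{INF}$ selects nothing. If $M$ is infinite and $M\models F[\boldsymbol H]$ for some first-order $\boldsymbol H$ over $\sigma$, then $\mathsf{INF}$ selects exactly one sequence in $M$, and this sequence is admissible.*

*Proof.* Every model of $\mathrm{PA}^-$ is linearly ordered and has the standard numbers, with their usual arithmetic, as an initial segment [17, Chap. 2]. This gives the first statement. The second is shown in three steps.

(1) *$M$ has an expansion that satisfies $\Theta$.* Put standard arithmetic on a countably infinite subset $N$. Fix an element of $M$, and consider the maps $\mathbb N\to M$ that take this value at all but finitely many arguments. There are $|M|$ such maps, so we can identify them with the elements of $M$. Interpret $\mathit{val}$ as evaluation and $\mathit{upd}$ as changing one value. Let $\mathit{sat}(e,s)$ mean that $\Phi_e$ holds under the assignment $s$, and define the $q_i$ by (I4).

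(2) *In every expansion satisfying $\Theta$, a standard number $e$ satisfies $\mathsf{OK}$ if and only if it is good in $M$.* For standard $e$, all bounded quantifiers in (I3) range over standard numbers. By induction on $e$, using (I2) in the quantifier case, $\mathit{sat}(e,s)$ holds exactly if $\Phi_e$ holds under $v_i\mapsto\mathit{val}(s,i)$. By (I2), every assignment to finitely many variables is represented by some $s$. Thus, for standard $a$, the relation $q_i(a,\cdot)$ is the one defined by $\Phi_a^{r_i}$. The claim follows.

(3) *The selected sequence does not depend on the expansion.* By assumption there is a least good number $e^*=[e_1^*,\ldots,e_n^*]$. Consider any expansion satisfying $\Theta$. All elements of $N$ below $e^*$ are standard, so by (2) the number $e^*$ is the least element of $N$ that satisfies $\mathsf{OK}$. In this expansion, $\mathsf{INF}$ therefore holds exactly if each $p_i$ denotes the relation defined by $\Phi_{e_i^*}^{r_i}$. That sequence is admissible because $e^*$ is good. ∎

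Finitely axiomatized truth definitions in auxiliary predicates are the tool of Craig and Vaught [6]. Letting one object try all candidates in order is the idea behind Levin's universal search [19]. In our setting, a first-order witness forces the search to stop at a standard number. For this reason no second-order axiom is needed to exclude nonstandard arithmetic.

### 3.2 Selection in Finite Structures

Let $\boldsymbol R$ be the sequence of relations defined in $M$ by $\alpha_1,\ldots,\alpha_\ell$. A linear order $\prec$ on a finite domain turns any sequence of relations into a bit string: list the tuples lexicographically and concatenate the characteristic vectors. We write $\le_\prec$ for the lexicographic comparison of these strings, and $g\boldsymbol R$ for the image of $\boldsymbol R$ under a permutation $g$.

With fresh predicates $\prec$ of arity 2 and $h$ of arity 4, let $\mathsf{FIN}[\boldsymbol p]$ state the following.

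**(F1)** $\prec$ is a linear order in which every nonempty set has a least and a greatest element.

**(F2)** $\boldsymbol R\le_\prec g\boldsymbol R$ for every permutation $g$.

**(F3)** For all $u,v$, the relation $h(u,v,\cdot,\cdot)$ is the graph of an automorphism $h_{uv}$ of the $\sigma$-structure.

**(F4)** $F[\boldsymbol p]$ holds, and every automorphism of the $\sigma$-structure preserves $\boldsymbol p$.

**(F5)** $\boldsymbol p\le_\prec\boldsymbol p'$ for every $\boldsymbol p'$ that satisfies $F$ and is preserved by all $h_{uv}$.

This formula has the form $\forall X\,\forall g\,\forall\boldsymbol p'\,A$, with unary $X$, binary $g$ and first-order $A$. We say that $\mathsf{FIN}$ *selects* $\boldsymbol P$ in $M$ if it holds in $(M,\boldsymbol P)$ for some $\prec$ and $h$.

**Proposition 7 (Selection in Finite Structures).** *In an infinite structure $\mathsf{FIN}$ selects nothing. If $M$ is finite and has an invariant admissible sequence, then $\mathsf{FIN}$ selects exactly one sequence in $M$, and this sequence is admissible.*

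*Proof.* Condition (F1) holds precisely for finite linear orders, which gives the first statement.

Let $M$ have $m$ elements. The string of $g\boldsymbol R$ under $\prec$ is the string of $\boldsymbol R$ under the preimage of $\prec$ by $g$. So (F2) says that $\prec$ minimizes the string of $\boldsymbol R$ among all linear orders. Call such an order *canonical*.

Two canonical orders give $\boldsymbol R$ the same string, so the order isomorphism between them is an automorphism of $M$. Consequently they also give every invariant sequence the same string. The $\le_\prec$-least invariant admissible sequence $\boldsymbol P^*$ is therefore the same for all canonical orders.

Suppose that $\boldsymbol P$ is selected by means of $\prec$ and $h$. By (F4) it is invariant and admissible. By (F3) all $h_{uv}$ preserve $\boldsymbol P^*$, so (F5) yields $\boldsymbol P\le_\prec\boldsymbol P^*$. Hence $\boldsymbol P=\boldsymbol P^*$.

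Conversely, adjoining a new element to a subgroup at least doubles its order. Thus the automorphism group has a generating set with at most $\log_2 m!\le m^2$ members. Let the $h_{uv}$ list such a set, padded with the identity, and let $\prec$ be canonical. Being preserved by all $h_{uv}$ then means being invariant, and $\boldsymbol P^*$ satisfies (F1)–(F5). ∎

The least encoding is a familiar canonical form, see [3]. The generators $h_{uv}$ save the additional alternation that would arise if (F5) referred to invariance directly.

### 3.3 Combining the Two Selections

**Algorithm 8 (CLOSED-FORM).**

INPUT: An SP $F[p_1\ldots p_n]$.

METHOD:

1. In $\mathsf{INF}$, replace the auxiliary functions by predicates for their graphs, adding axioms of totality and functionality.
2. Let $\mathsf{SEL}[\boldsymbol p]$ be $\mathsf{INF}\lor\mathsf{FIN}$ with all auxiliary symbols, including $\prec$ and $h$, existentially quantified.
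3. With fresh predicates $\boldsymbol u$ matching $\boldsymbol p$, let $G_i$ be $\exists\boldsymbol u\,(\mathsf{SEL}[\boldsymbol u]\land u_i(\boldsymbol x_i))$, with the predicate quantifiers moved to the front.

OUTPUT: The sequence $G_1\ldots G_n$.

*Proof (Proposition 5).* Let $\boldsymbol H$ be a first-order witness over $\sigma$, and let $M\models\exists\boldsymbol p\,F$. Then $M\models F[\boldsymbol H]$, and the relations defined by $\boldsymbol H$ are invariant. By Props. 6 and 7, exactly one sequence satisfies $\mathsf{SEL}$ in $M$, and it is admissible. The output $\boldsymbol G$ defines this sequence, so $M\models F[\boldsymbol G]$. This proves (i), and (ii) is a special case.

The numerals can be quantified within the first disjunct. The universal predicate quantifiers occur only in the second. Hence each $G_i$ is $\Sigma^1_2$.

As to size, $G_i$ contains four copies of $F$, in which each atom has gained at most one argument. The remaining parts contribute $O(k+1)$ symbols for each unknown or member of $\sigma$ of arity $k$. Here lexicographic comparisons are written in the nested form "the first components are smaller, or they are equal and the rest is smaller". Unnesting the auxiliary functions costs a constant per occurrence. The total is $O(|F|)$, and all steps take polynomial time. ∎

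The *rigorous solution* of Schröder and Löwenheim [24, Sect. 6.2] turns any solution $\boldsymbol G$ into a reproductive, and hence most general, one. Its components are

$$(G_i\land\lnot F[\boldsymbol t])\lor(t_i(\boldsymbol x_i)\land F[\boldsymbol t]),$$

with fresh parameter predicates $\boldsymbol t$. So every SP with a first-order solution also has a reproductive solution with $\Sigma^1_2$ components of linear size.

If the $\Sigma^1_2$ form is not required, quantified predicates of arity at most $\max(2,r_1,\ldots,r_n)$ suffice for a closed form. In $\mathsf{FIN}$, omit $h$ and state invariance directly in (F5). In $\mathsf{INF}$, quantify upon the graphs of the two components of a bijection $M\to M^2$, and replace each other auxiliary predicate by a unary predicate of iterated pairs.

### 3.4 View as Craig Interpolation

Definable unknowns are one of the special cases in [24, Sect. 7.2]. On infinite structures, every problem with a first-order witness reduces to that case. Let $\mathsf{INF}'$ be a copy of $\mathsf{INF}$ in which the unknowns and all auxiliary symbols are primed.

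**Proposition 9 (Completeness of Interpolation on Infinite Structures).** *If $F[\boldsymbol p]$ has a first-order witness, then for each $i$ the first-order entailment*

$$\mathsf{INF}\land p_i(\boldsymbol x_i)\ \models\ \mathsf{INF}'\to p_i'(\boldsymbol x_i)$$

*holds. Any sequence $H_1\ldots H_n$ of Craig interpolants of these entailments is a witness in all infinite structures.*

*Proof.* The $\sigma$-reduct of a model of $\mathsf{INF}\land\mathsf{INF}'$ is infinite. It satisfies $\exists\boldsymbol p\,F$, because some element satisfies $\mathsf{OK}$. The first-order witness thus makes Prop. 6 applicable, and $\boldsymbol p$ and $\boldsymbol p'$ have the same value. This proves the entailments.

An interpolant $H_i$ has only members of $\sigma$ and $\boldsymbol x_i$ free. Let $M\models\exists\boldsymbol p\,F$ be infinite, and let $\boldsymbol P$ be the selected sequence. Expand $M$ so that $\mathsf{INF}$ and $\mathsf{INF}'$ hold. Both sides of the $i$th entailment then define $P_i$, and so does $H_i$. ∎

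In particular, suppose that $F$ is $B\to F'$, where the background theory $B$ has only infinite models. If this SP has a first-order solution, then the interpolants form one.

## 4 Lower Bounds for Fixpoint and Monadic Solutions

### 4.1 Bounding Models by a Computation

Let $T$ be a deterministic Turing machine, started on an empty one-sided tape that it never leaves. Let $t(T)\in\{1,2,\ldots,\infty\}$ be its running time. No total computable function of $T$ bounds $t(T)$ for all halting $T$, since it would decide the halting problem. We use the usual Trakhtenbrot encoding (see [8]) in the following form.

**Proposition 10 (Clock).** *From $T$ one can compute a first-order sentence $K_T$ over binary predicates, including $<$, such that:*

*(i) In every model, $<$ is a linear order with a least element.*

*(ii) For each finite $m$ with $1\le m\le t(T)$ there is a model $K_{T,m}$ on $\{0,\ldots,m-1\}$ with the natural order. For fixed $T$ it is computable in time polynomial in $m$.*

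*(iii) If $T$ halts, every model has at most $t(T)$ elements.*

*Proof.* The sentence requires (i), and that every non-maximal element has an immediate successor. Further predicates assign to each pair of a time and a cell exactly one tape symbol, possibly marked with a state. The first row is the initial configuration. Each entry of a successor row follows by the transition rule from the three adjacent entries of the preceding row, where missing neighbors count as blank. No entry carries the halting state.

At time $j$ the head is in one of the cells $0,\ldots,j$. So the first $m$ configurations give (ii). In a model with more than $t(T)$ elements, induction shows that rows $0,\ldots,t(T)$ agree with the computation on all cells with finitely many predecessors. The halting state would then appear, which proves (iii). ∎

### 4.2 Fixpoint Logics and the Number of Variables

Let $C^k_{\infty\omega}$ be the logic with infinite conjunctions and disjunctions, counting quantifiers $\exists^{\ge j}$, and at most $k$ variables, among which we count $x_1$. On finite structures, every formula of least, inflationary or partial fixpoint logic, with or without counting, is equivalent to a $C^k_{\infty\omega}$ formula, where $k$ is bounded by a computable function of its size [18, 22].

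**Proposition 11 (No Computable Bound for Fixpoint Solutions).** *From $T$ one can compute an SP with a single unary unknown such that, if $3\le t(T)<\infty$:*

*(i) The SP has a first-order solution.*

*(ii) If a $C^k_{\infty\omega}$ formula is a witness in all finite structures, then $k\ge t(T)$.*

*Hence neither first-order logic nor any of these fixpoint logics has computably bounded solutions.*

*Proof.* We use unary predicates $U,H,V,D$, two binary coordinate predicates and a 5-ary predicate $E$. Let $C_T$ be a first-order sentence that states the following.

- The sets $U,H,V,D$ partition the domain, and $K_T$ holds relativized to $U$.
- Each element of $H\cup V$ has unique coordinates $(i,j)\in U^2$. For each $(i,j)$, exactly two elements of $H$ and exactly two of $V$ have these coordinates. They form the *pairs* $H_{ij}$ and $V_{ij}$. The set $D$ has exactly two elements and is also called a pair.
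- Write $0$ for the least element of $U$, and $i^-$ for the cyclic predecessor of $i$. Whenever $i^-$ and $j^-$ exist, call
 $$B_{ij}=H_{ij}\times H_{i^-j}\times V_{ij}\times V_{ij^-}\times D$$
 a *box*. Within a box, exchanging one of the first four arguments for the other element of its pair reverses the truth value of $E$. Exchanging the fifth argument reverses it in $B_{00}$ and preserves it in all other boxes.

The SP is

$$C_T\to\exists y\,\exists z\,\big(D(y)\land D(z)\land p(y)\land\lnot p(z)\big).$$

(i) By Prop. 10, the models of $C_T$ have bounded finite size. An automorphism of such a model fixes the ordered set $U$ pointwise, so it maps each pair to itself. Since it preserves $E$, it swaps an even number of the relevant positions of each box. These are the first four positions, and also the fifth in $B_{00}$.

Sum over all boxes. Each $H_{ij}$ and each $V_{ij}$ is counted twice, and $D$ once. So $D$ is not swapped. A singleton subset of $D$ is therefore invariant and admissible, and Prop. 4 gives a first-order solution.

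(ii) Let $m=t(T)$ and $k<m$. We define a model $M$ of $C_T$. On $U$ take $K_{T,m}$, and let $c$ denote $0$. Label the elements of each pair by the bits $0$ and $1$. Let $E$ hold of a tuple exactly if it lies in a box and the bits at its relevant positions have an even sum.

Regard $H_{ij}$ as the edge from $(i,j)$ to $(i+1,j)$ of the torus $\mathbb Z_m^2$, and $V_{ij}$ as the edge from $(i,j)$ to $(i,j+1)$. *Row* $j$ consists of the edges $H_{ij}$ for all $i$. *Column* $i$ consists of the edges $V_{ij}$ for all $j$.

For a set $Y$ of edges, let $f_Y$ be the permutation of $M$ that swaps $D$ and the pairs in $Y$, and fixes everything else. Call a vertex $w$ a *defect* of $Y$ if the number of edges of $Y$ at $w$, increased by one when $w=(0,0)$, is odd. Then $f_Y$ preserves the interpretation of all symbols, except that of $E$ on the boxes of defects.

Call $Y$ *safe for* a set $A$ of elements if it has exactly one defect $(i,j)$, and no edge of row $j$ or column $i$ contains an element of $A$.

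*Claim.* Let $\Psi$ be a $C^k_{\infty\omega}$ formula and $\beta$ an assignment to its free variables. If $Y$ is safe for the range of $\beta$, then $\Psi$ has the same truth value under $\beta$ and under $f_Y\circ\beta$.

We proceed by induction on $\Psi$. For atoms, safety ensures that no tuple of values lies in the box of the defect. The connectives are immediate, since safety passes to subsets.

For $\exists^{\ge l}y\,\Psi'$, the assignment $\beta$ has at most $k-1$ values. Let $(i,j)$ be the defect of $Y$. For each pair $Q$, choose a row $j'$ and a column $i'$ that contain neither $Q$ nor an edge with a value of $\beta$. This is possible because at most $k<m$ edges must be avoided. Take a path from $(i,j)$ along row $j$ to $(i',j)$, and then along column $i'$ to $(i',j')$. Let $Y_Q$ be the symmetric difference of $Y$ and this path.

The only defect of $Y_Q$ is $(i',j')$, so $Y_Q$ is safe for the range of $\beta$ together with $Q$. The path contains no value of $\beta$, so $f_{Y_Q}\circ\beta=f_Y\circ\beta$. Let $\pi$ be the permutation that agrees with $f_{Y_Q}$ on each pair $Q$ and fixes $U$.

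Apply the induction hypothesis with $Y_Q$ for $a\in Q$, and with $Y$ for $a\in U$. It shows that $\Psi'$ holds under $\beta$ extended by $y\mapsto a$ exactly if it holds under $f_Y\circ\beta$ extended by $y\mapsto\pi(a)$. The two sets of satisfying elements thus have equal size, which proves the claim.

The empty set has the single defect $(0,0)$ and is safe for $D$. Since $f_\emptyset$ swaps $D$, no $C^k_{\infty\omega}$ formula distinguishes the two elements of $D$. So no such formula is a witness in $M$.

Finally, a computable size bound in one of the stated logics would give a computable bound on $k$, and thus on $t(T)$. ∎

The parity construction is that of Cai, Fürer and Immerman [4], and the induction is a strategy in Hella's bijective game [13]. Gurevich and Shelah [12] used related structures to separate rigidity from definability with few variables. The role of the clock is to make the problem first-order solvable over all structures, infinite ones included.

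### 4.3 Monadic Second-Order Logic

We use two standard facts about monadic second-order formulas of quantifier rank at most $q$ over a finite vocabulary of predicates and constants [8, 21]. First, the number of classes of the induced equivalence $\equiv_q$ on structures has a bound computable from $q$ and the vocabulary. Second, the $\equiv_q$-class of a disjoint union is determined by the classes of its parts, each with the distinguished elements that lie in it.

**Proposition 12 (No Computable Bound for Monadic Solutions).** *Monadic second-order logic does not have computably bounded solutions, even for SPs with a single binary unknown.*

*Proof.* Let $C'_T$ state that $U_1,U_2$ partition the domain and that $K_T$ holds relativized to each of them. Let $F'[p]$ state that $p$ is an order isomorphism from an initial segment of $U_1$ onto an initial segment of $U_2$, with domain $U_1$ or range $U_2$.

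If $T$ halts, the models of $C'_T$ have bounded finite size and no nontrivial automorphisms. Each has exactly one such $p$. By Prop. 4, $(C'_T\to F')[p]$ has a first-order solution.

Let $G(x_1x_2)$ be a monadic solution of rank $q$. Consider the disjoint union of two copies $M_1,M_2$ of $K_{T,t(T)}$, with $c$ in $M_2$. There $G$ relates each $a\in M_1$ to its copy in $M_2$ and to nothing else. If $(M_1,a)\equiv_q(M_1,a')$, then by the second fact $G$ also relates $a'$ to the copy of $a$, so $a=a'$.

There are thus at least $t(T)$ classes of $\equiv_q$. By the first fact, a computable bound on $|G|$ would give one on $t(T)$. ∎

By the remark at the end of Sect. 3.3, quantifiers upon binary predicates do give a closed form for these problems. The restriction on arity in Prop. 12 is therefore sharp.

## 5 The Alternation of Second-Order Quantifiers

### 5.1 Boolean Combinations of Existential Formulas

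Write $\mathrm B\Sigma^1_1$ for the class of Boolean combinations of $\Sigma^1_1$ formulas.

**Proposition 13 (Witnesses without Alternation).**

*(i) If $\mathrm{NP}=\mathrm{coNP}$, then there is a closed form in $\mathrm B\Sigma^1_1$.*

*(ii) If $\mathrm B\Sigma^1_1$ has computably bounded witnesses, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. This holds even if the bound is assumed only for a single unary unknown, and the bounded formulas need only be witnesses in all finite structures.*

The conclusion of (ii) implies that the polynomial hierarchy collapses to its third level [25]. By (i), an unconditional lower bound would prove $\mathrm{NP}\ne\mathrm{coNP}$. The proof of (ii) rests on the following lemma about propositional formulas in conjunctive normal form (CNFs).

**Proposition 14 (Assignment Selection Lemma).** *Let $L$ be a Boolean combination of languages in $\mathrm{NP}$. Suppose that every satisfiable CNF $\psi$ is satisfied by making exactly those variables $z$ true for which $(\psi,z)\in L$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

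*Proof.* Expand the Boolean combination as a multilinear polynomial. Since NP is closed under intersection, the characteristic function of $L$ is a finite sum $\sum_j\lambda_j\chi_{L_j}$ with $L_j\in\mathrm{NP}$. Put $\Lambda=\sum_j|\lambda_j|$. Fix constants $m$ and $\varepsilon$ with

$$\sum_{h=2}^m\frac1h>6\Lambda,\qquad\varepsilon=\frac1m.\tag{1}$$

For CNFs $\boldsymbol\varphi=\varphi_1\ldots\varphi_m$, with variables renamed apart, let $\psi(\boldsymbol\varphi)$ be a CNF with additional variables $y_1,\ldots,y_m$ and $z_C$ for $C\subseteq\{1,\ldots,m\}$. It states that exactly one $y_i$ is true, that $y_i\to\varphi_i$ for all $i$, and that $z_C\leftrightarrow\bigvee_{i\in C}y_i$ for all $C$. As $m$ is constant, it is computable in polynomial time.

Regard every bit string as a CNF, and fix a length $\ell$. We show that the unsatisfiable strings of length $\ell$ are recognized by a nondeterministic circuit of size polynomial in $\ell$. We may assume that both satisfiable and unsatisfiable strings of this length exist.

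Let $\mathcal A$ be the family of all sets

$$\{\varphi_i\in\{0,1\}^\ell\mid(\psi(\boldsymbol\varphi),z_C)\in L_j\}$$

obtained by fixing $i,j,C$ and the other $m-1$ strings of length $\ell$. One polynomial in $\ell$ bounds the nondeterministic circuit size of all these sets.

Consider the zero-sum game in which one player picks $A\in\mathcal A$, the other picks an unsatisfiable $u$ and a satisfiable $v$, and the first receives $\chi_A(u)-\chi_A(v)$. By the minimax theorem, one of the following holds.

(a) There is a distribution on $\mathcal A$ with $\Pr[u\in A]\ge\Pr[v\in A]+\varepsilon$ for all unsatisfiable $u$ and satisfiable $v$.

(b) There are distributions $\mu$ on the unsatisfiable and $\nu$ on the satisfiable strings with $\mu(A)\le\nu(A)+\varepsilon$ for all $A\in\mathcal A$.

In case (a), Hoeffding's inequality and a union bound give a list of $O(\ell/\varepsilon^2)$ sets whose membership frequencies approximate all $2^\ell$ probabilities with error less than $\varepsilon/2$. A string is then unsatisfiable exactly if the number of listed sets that contain it reaches a fixed threshold. Guessing certificates for these memberships gives the required circuit.

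It remains to exclude (b). For nonempty $J\subseteq\{1,\ldots,m\}$, draw the $\varphi_i$ independently, from $\nu$ if $i\in J$ and from $\mu$ otherwise. Then $\psi(\boldsymbol\varphi)$ is satisfiable. The assignment given by $L$ makes exactly one $y_i$ true, and this $i$ belongs to $J$. Let $\pi_J$ be the distribution of this index, and put

$$a_j(J,C)=\Pr[(\psi(\boldsymbol\varphi),z_C)\in L_j].$$

We have

$$\pi_J(C)=\sum_j\lambda_j\,a_j(J,C),\tag{2}$$

$$a_j(J\setminus\{i\},C)\le a_j(J,C)+\varepsilon\qquad\text{for }i\in J,\ |J|\ge2.\tag{3}$$

Equation (2) holds because $z_C$ is true exactly if the index lies in $C$. Inequality (3) follows from (b) by conditioning on all strings except $\varphi_i$.

Start with $J_m=\{1,\ldots,m\}$. For $h=m,\ldots,2$, choose $i_h\in J_h$ with $\pi_{J_h}(\{i_h\})\ge1/h$, and let $J_{h-1}=J_h\setminus\{i_h\}$. Put

$$\Delta_h(C)=\pi_{J_h}(C)-\pi_{J_{h-1}}(C).$$

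For fixed $j$ and $C$, the differences $a_j(J_h,C)-a_j(J_{h-1},C)$ sum to at most $1$, and by (3) each is at least $-\varepsilon$. Their absolute values therefore sum to at most $1+2m\varepsilon=3$. With (2) we obtain

$$\sum_{h=2}^m|\Delta_h(C)|\le3\Lambda\qquad\text{for every }C.\tag{4}$$

On the other hand, $\pi_{J_{h-1}}(\{i_h\})=0$. So $\Delta_h(C\cup\{i_h\})-\Delta_h(C)\ge1/h$ whenever $i_h\notin C$. The average of $|\Delta_h(C)|$ over all $C$ is thus at least $1/(2h)$. Averaging (4) now contradicts (1). ∎

Hemaspaandra, Naik, Ogihara and Selman [14] derived a stronger collapse from the stronger hypothesis that a single-valued NP function selects satisfying assignments. Kadin [16] derived a collapse from a collapse of the Boolean hierarchy. The combination of minimax and sampling follows Lipton and Young [20], and Drucker [7] uses it on tuples of instances in a related way.

*Proof (Proposition 13).* (i) Under the hypothesis, fix a nondeterministic polynomial-time machine for the truth of $\exists\forall$ quantified Boolean formulas. Let $G_i$ be an output formula of Algorithm 8. Its evaluation on finite structures reduces to that problem, by a polynomial-time reduction computable from $G_i$. Fagin's theorem, that isomorphism-invariant NP properties of finite structures are $\Sigma^1_1$-definable, has an effective proof [10]. So we can compute a $\Sigma^1_1$ formula $G_i^{\mathrm{fin}}$ that agrees with $G_i$ on finite structures.

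Let $G_i^{\mathrm{inf}}$ be the $\Sigma^1_1$ formula obtained by omitting $\mathsf{FIN}$ from $G_i$. Let $I$ be a $\Sigma^1_1$ sentence stating that the domain is infinite. Then $G_i\equiv G_i^{\mathrm{inf}}\lor(\lnot I\land G_i^{\mathrm{fin}})$.

(ii) Represent a CNF as a structure whose elements include its variables and clauses. The predicate $\mathit{Cl}$ marks the clauses, and $\mathit{Pos},\mathit{Neg}$ record the occurrences of variables. Put

$$F_T[p]\ =\ K_T\land\forall y\,\Big(\mathit{Cl}(y)\to\exists z\,\big((\mathit{Pos}(y,z)\land p(z))\lor(\mathit{Neg}(y,z)\land\lnot p(z))\big)\Big).$$

If $T$ halts, the models of $K_T$ have bounded finite size and no nontrivial automorphisms. By Prop. 4, $F_T[p]$ then has a first-order witness.

Let $b$ be the assumed bound. From $T$ we can compute a finite list of all $\mathrm B\Sigma^1_1$ formulas $G(x_1)$ of size at most $b(|F_T|)$ over the vocabulary of the SP, up to renaming of bound symbols and omission of void quantifiers.

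Consider the machines $T$ for which every listed formula fails to be a witness in some finite structure. They form a recursively enumerable set, which by assumption contains no halting machine. The set of all non-halting machines is not recursively enumerable. Hence there is a *non-halting* $T$ with a $\mathrm B\Sigma^1_1$ formula $G$ that is a witness for $F_T[p]$ in all finite structures.

Fix these $T$ and $G$. Given a CNF $\psi$, represent it on a domain $\{0,\ldots,m-1\}$, and expand this structure by $K_{T,m}$ and $c=0$. By Prop. 10 this is possible for every $m$ and takes polynomial time. Let $(\psi,z)\in L$ if $G(z)$ holds in the resulting structure. Then $L$ is a Boolean combination of NP languages and meets the hypothesis of Prop. 14. ∎

### 5.2 Consequence for Craig Interpolation

The same complexity assumption shows that the restriction to infinite structures in Prop. 9 cannot be removed by choosing other entailments.

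**Proposition 15 (Limit of Interpolation).** *Suppose that a total computable function assigns first-order formulas $A,B$ to each SP with one unary unknown. Suppose further that, whenever the SP has a first-order witness, $A\models B$ holds and every Craig interpolant of $A$ and $B$ is a witness. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Consider an SP with a first-order witness. Existentially quantify all symbols of $A$ that are not shared with $B$, replacing functions by their graphs. The resulting $\Sigma^1_1$ formula $G$ satisfies $A\models G\models B$. Let $H$ be any interpolant, and let $M$ be a finite structure.

As the value of $x_1$ varies over $M$, we obtain finitely many reducts to the shared symbols. Let the first-order formula $D$ describe these reducts up to isomorphism, and let $D^+$ describe those that satisfy $G$. Then $(H\land\lnot D)\lor D^+$ is an interpolant, hence a witness, and it agrees with $G$ on $M$.

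So $G$ is a witness in all finite structures. It is computable from the SP, and Prop. 13(ii) applies. ∎

## 6 Conclusion

Solving by formula extends from propositional logic to all first-order problems that have first-order solutions, provided that the result may contain second-order quantifiers. Components of linear size then suffice, for particular as well as reproductive solutions. With fixpoint operators or monadic quantifiers in their place, no computable size suffices. For witnesses, one alternation of second-order quantifiers is sufficient, and it is necessary unless the polynomial hierarchy collapses. Finite structures account for that alternation, since on infinite ones interpolation does the work.

Two questions remain open. The lower bound in Prop. 13 concerns witnesses, and its proof uses problems for which $\exists p\,F$ is not valid. We do not know whether the same collapse follows from computably bounded $\mathrm B\Sigma^1_1$ *solutions*. We also do not know whether there is a closed form in the larger class obtained by closing $\Sigma^1_1$ under first-order quantifiers as well as the connectives.

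## References

1. Achammer, F., Hetzl, S., Schmidt, R.A.: Computing witnesses using the SCAN algorithm. arXiv:2604.27939 (2026)
2. Ackermann, W.: Untersuchungen über das Eliminationsproblem der mathematischen Logik. Math. Ann. 110, 390–413 (1935)
3. Blass, A., Gurevich, Y.: Equivalence relations, invariants, and normal forms. SIAM J. Comput. 13(4), 682–689 (1984)
4. Cai, J.-Y., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12(4), 389–410 (1992)
5. ten Cate, B., Comer, J.: Interpolation in first-order logic. arXiv:2510.03822 (2025)
6. Craig, W., Vaught, R.L.: Finite axiomatizability using additional predicates. J. Symb. Log. 23(3), 289–308 (1958)
7. Drucker, A.: New limits to classical and quantum instance compression. SIAM J. Comput. 44(5), 1443–1479 (2015)
8. Ebbinghaus, H.-D., Flum, J.: Finite Model Theory, 2nd edn. Springer (1999)
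9. Eberhard, S., Hetzl, S., Weller, D.: Boolean unification with predicates. J. Log. Comput. 27(1), 109–128 (2017)
10. Fagin, R.: Generalized first-order spectra and polynomial-time recognizable sets. In: Complexity of Computation, SIAM-AMS Proc. 7, pp. 43–73 (1974)
11. Friedman, H.: The complexity of explicit definitions. Adv. Math. 20(1), 18–29 (1976)
12. Gurevich, Y., Shelah, S.: On finite rigid structures. J. Symb. Log. 61(2), 549–562 (1996)
13. Hella, L.: Logical hierarchies in PTIME. Inf. Comput. 129(1), 1–19 (1996)
14. Hemaspaandra, L.A., Naik, A.V., Ogihara, M., Selman, A.L.: Computing solutions uniquely collapses the polynomial hierarchy. SIAM J. Comput. 25(4), 697–708 (1996)
15. Hetzl, S., Kloibhofer, J.: A fixed-point theorem for Horn formula equations. In: HCVS 2021, EPTCS 344, pp. 65–78 (2021)
16. Kadin, J.: The polynomial time hierarchy collapses if the Boolean hierarchy collapses. SIAM J. Comput. 17(6), 1263–1282 (1988)
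17. Kaye, R.: Models of Peano Arithmetic. Oxford University Press (1991)
18. Kolaitis, P.G., Vardi, M.Y.: Infinitary logics and 0–1 laws. Inf. Comput. 98(2), 258–294 (1992)
19. Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. 9(3), 265–266 (1973)
20. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: STOC 1994, pp. 734–740 (1994)
21. Makowsky, J.A.: Algorithmic uses of the Feferman–Vaught theorem. Ann. Pure Appl. Log. 126, 159–213 (2004)
22. Otto, M.: Bounded Variable Logics and Counting. Lecture Notes in Logic 9, Springer (1997)
23. Sofronie-Stokkermans, V.: On constructing most general solutions for parametric constraints (extended preprint). arXiv:2607.08582 (2026)
24. Wernhard, C.: The Boolean solution problem from the perspective of predicate logic – extended version. arXiv:1706.08329 (2017, revised 2025)
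25. Yap, C.K.: Some consequences of non-uniform conditions on uniform classes. Theor. Comput. Sci. 26, 287–300 (1983)
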